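\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ld}{logdet}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks
\title{On the Throughput of Ghost Cytometry\\ with Long Masks and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ghost cytometry classifies cells from the waveform that one detector records while they flow past a fixed illumination mask. We determine how dense the flow can be when many cells are illuminated at once. We assume Gaussian detector noise and a stationary stream of known law that is a factor of an i.i.d.\ sequence and has bounded spectral density. Its dependence is otherwise arbitrary. One variational formula gives, up to an additive constant, both the best information rate of any mask of bounded energy and the rate of a long random binary mask. It leads to a sharp low-noise threshold in terms of a quantity $\kappa$ that we call the spectral load. If $\kappa<1$, a long random mask and a nearly linear-time decoder recover the stream almost to the noise level, outside a small fraction of directions. If $\kappa>1$, no mask of bounded energy does so, learned or not. For independent cells of information dimension $D$ with geometric gaps, the threshold is $D$ samples per cell. For general streams, the information dimension does not determine it.
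\end{abstract}

\section{Introduction}
In computational ghost imaging, an object is lit by a sequence of known patterns, and a detector without spatial resolution records one number per pattern \cite{Shapiro}. \textit{Ghost cytometry} \cite{Ota} replaces the switching of patterns by motion. Cells flow past one static mask, and a classifier reads the resulting waveform. Its purpose is speed, and it omits image reconstruction because that step is slow.

Sato \cite{Sato} studied whether this waveform preserves distances between cell images, and proposed learning the mask as a next step. In that analysis, a cell of $H\times W$ pixels crosses a mask of length $M$ alone, so it occupies the detector for $M+W-1$ samples. At higher throughput, many cells are under the mask together and their waveforms add. If $x_k\in\R^H$ is the $k$-th pixel column of the flow and $b_m\in\R^H$ is the $m$-th column of the mask, the detector records
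\begin{align}
G_t=\sum_{k=1}^{t}b_{t-k}^\top x_k+\sigma\omega_t,\qquad t=1,\dots,N,\label{eq:G}
\end{align}
where the $\omega_t$ are independent standard Gaussians. Three questions arise. How dense can the flow be before morphology is lost? Can a learned mask raise this limit? Does reaching it require expensive computation?

In this paper, we answer these questions for long masks and low noise. The stream may be any stationary factor of an i.i.d.\ sequence with known law and bounded spectral density. Let $\beta=\sigma^{-2}$, and let $j(\Theta)$ be twice the information rate of an ordinary camera that sees the whole stream with signal-to-noise ratio $\Theta(\theta)$ at frequency $\theta$. We show that
\begin{align}
\frac2N I(x;G)\approx\inf_{1\le\Theta\le\beta}\Big\{j(\Theta)+\frac1{2\pi}\int_{-\pi}^{\pi}\log\frac{\beta}{\Theta(\theta)}\,d\theta\Big\}\label{eq:main}
\end{align}
both for the best mask of bounded energy and for a random binary mask with $1\ll M\ll N$. The additive error depends on neither the stream nor the noise level.

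The formula gives a threshold $\kappa=1$ for recovery almost to the noise level in most directions. Above it, no mask of bounded energy succeeds. Below it, a random mask succeeds with $O(\log^2M)$ operations per sample, and the decisions of any image-based classifier can be reproduced from the waveform with small error. For independent cells of information dimension $D$, arriving with geometric gaps at $\rho$ cells per sample, $\kappa=\rho D$.

\section{Related work}
Model \eqref{eq:G} with a random mask is the \textit{random filter} of Tropp et al.\ \cite{Tropp}. Restricted isometry bounds for random convolutions \cite{KMR} concern sparse signals and lose logarithmic factors. Daniels et al.\ \cite{Daniels} obtain exact asymptotics for convolutions with many channels, whereas we have one detector. Learned patterns for single-pixel classification are studied in \cite{Porat}.

For i.i.d.\ signals and unrestricted matrices, Wu and Verd\'u \cite{WV} identified the R\'enyi information dimension as the limit of linear compression. Extensions to stationary sources include \cite{JP,GK}. \textit{Spatial coupling} \cite{KRU,Krzakala} makes the i.i.d.\ limit efficiently attainable. This was proved by Donoho, Javanmard and Montanari \cite{DJM} for band matrices with independent entries, and by Takeuchi \cite{Takeuchi} for orthogonally invariant blocks. Javanmard and Montanari \cite{JM} pointed out that independent entries are hard to realize physically, and gave numerical evidence for a structured scheme. These are the closest results to ours.

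Our setting differs in two ways. The matrix is a single time-invariant convolution, and the signal is dependent. Together these change the answer. A convolution cannot move information between frequencies, so a stream of very small dimension can overload one band.

The decoder is a form of expectation consistent inference \cite{OW}, also known as orthogonal or vector approximate message passing \cite{MP,RSF}. Our potential is the corresponding free energy. Comparing a potential with its shift is an idea from \cite{DJM,Yedla}. State evolution for structured matrices is studied in \cite{DLS,Gorini}; we prove the version we need from Chatterjee's inequality \cite{Chatterjee}. The evaluation of $\kappa$ for cells adapts an argument of Shamai, Ozarow and Wyner \cite{SOW}.

\section{Analysis}
We first fix the model and recall some tools. We then state the main results, Theorems \ref{thm:all} and \ref{thm:random}, with the lemmas that lead to them. The proofs are in the appendix.

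\subsection{Motivations and preliminary theorems}
Consecutive ghost features share mask entries, which is the main difficulty in \cite{Sato}. In a dense flow, the same structure helps. The first samples involve few cells, so these cells can be estimated and subtracted, which exposes the next ones. We show that this process does not stop before the limit that applies to all masks.

\begin{definition}[Stream]
A stream is a sequence $x_k=\varphi((g_{k+l})_{l\in\mathbb Z})\in\R^H$ with finite variance and bounded spectral density, where $\varphi$ is measurable and the $g_k$ are i.i.d.\ standard Gaussian vectors.
\end{definition}
Examples include Gaussian processes with bounded spectral density, functions of mixing finite Markov chains, and the cell flows of Corollary \ref{cor:cells}. We subtract the mean and rescale so that the spectral density is at most $I/2$. Throughout, $\beta=\sigma^{-2}\ge2$, and $\av{\cdot}$ is the average over $\theta\in[-\pi,\pi]$.

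\begin{definition}[Masks]
The energy of a mask is $\sum_m|b_m|^2$. The random mask is $b_m=B(\cdot,m)/\sqrt{Mq(1-q)}$ for $0\le m<M$ and zero otherwise, where the $B(i,m)$ are independent Bernoulli$(q)$ variables and $q\in(0,1)$ is fixed.
\end{definition}
With this scaling, every binary mask has energy at most $H/(q(1-q))$. Mutual information and estimation errors are always computed with the mask fixed and known.

For the random mask, we take $N=\lfloor LM\rfloor$ with $L$ fixed and $M\to\infty$. A sequence of matrices of size $O(M)$ is \textit{bounded} if its operator norms are bounded, and \textit{negligible} if $\|T\|_\F^2=o(M)$. It is \textit{diffuse} if it is bounded and, for every $\eta>0$, the expected number of entries of modulus above $\eta$ is $o(M)$. For bounded $T$, this is equivalent to $\E\sum_i\max_l|T_{il}|^2=o(M)$, and to $\E\sum_{i,l}|T_{il}|^4=o(M)$.

\begin{definition}[Symbol]
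Call $a(s,\theta)=\sum_{|r|\le R}a_r(s)e^{ir\theta}$ simple if the $a_r$ are $H\times H$ step functions on $[0,L]$. Put $[a]=\sum_r\mathrm{diag}(a_r(k/M))_{k\le N}\,\tau^r$, where $\tau$ is the shift. A bounded sequence $T$ has symbol $a$ if there are simple $a_n\to a$ in $L^2$ with $\lim_n\limsup_M\|T-[a_n]\|_\F^2/M=0$.
\end{definition}
We use the standard calculus of such locally Toeplitz sequences \cite{GLT}. Symbols respect sums, products, adjoints, order, and continuous functions of Hermitian matrices, and $\tr T/M\to\int_0^L\av{\tr a}\,ds$. Every bounded $a$ is the symbol of a sequence, again written $[a]$. Local averages in $s$ and Fej\'er means in $\theta$ approximate it by band matrices with the same spectral bounds. In particular, a diffuse matrix times a matrix with a symbol is diffuse.

\begin{theorem}[I--MMSE \cite{GSV,PV}]\label{thm:immse}
Let $X$ have finite variance, and let $h$ be an independent standard Gaussian vector. The gradient of $2I(X;T^{1/2}X+h)$ in $T\succeq0$ is the error covariance of the posterior mean.
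\end{theorem}

\begin{theorem}[Poincar\'e inequalities]\label{thm:poincare}
For a smooth function $F$ of a standard Gaussian vector and $p=2,4$, we have $\E|F-\E F|^p\le C\,\E|\nabla F|^p$ with $C$ absolute. Moreover \cite{Chatterjee}, if $|\nabla F_n|$ is uniformly bounded and $\E\|\nabla^2F_n\|^4\to0$, the Wasserstein distance $W_2$ between $F_n$ and the Gaussian of the same mean and variance tends to zero.
\end{theorem}
Taking linear combinations extends the second statement to vectors of fixed dimension.

\subsection{Analysis of Ghost Features for Arbitrary Masks}
A \textit{precision} is a bounded measurable $H\times H$ function $\Theta(\theta)\succeq0$ with $\Theta(-\theta)=\overline{\Theta(\theta)}$. We regard it as a filter, and identify scalars with multiples of $I$. For white standard Gaussian noise $h$, put
\[
j(\Theta)=\lim_{n\to\infty}\frac2nI\big(x;(\Theta^{1/2}x+h)_{1..n}\big).
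\]
The limit exists because it is a difference of entropy rates. By Theorem \ref{thm:immse}, information is Lipschitz in the trace norm of the precision matrix. Hence $j$ is $L^1$-continuous, and observing $x_{1..N}$ with any precision matrices of symbol $\Theta$ gives the same limit.

\begin{definition}[Spectral load]
Let $\Theta$ range over scalar precisions with $1\le\Theta\le\beta$, and put
\[
\cC(\beta)=\inf_\Theta\big\{j(\Theta)+\av{\log(\beta/\Theta)}\big\}.
\]
The spectral load $\kappa$ is the infimum of all $k\ge0$ for which, as $\beta\to\infty$,
\[
\sup_\Theta\big\{j(\beta)-j(\Theta)-k\av{\log(\beta/\Theta)}\big\}=o(\log\beta).
\]
\end{definition}

\begin{definition}[$\epsilon$-recovery]
An estimator $\hat x$ of $x=x_{1..N}$ is an $\epsilon$-recovery if $\E|\hat x-x|^2\le\epsilon N$ and $\E|\Pi(\hat x-x)|^2\le\sigma^{2-\epsilon}N$ for some fixed orthogonal projection $\Pi$ of corank at most $\epsilon N$.
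\end{definition}

\begin{theorem}\label{thm:all}
Fix a stream and $E>0$. Let $b$ range over all real masks of any length and energy at most $E$.
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{N\to\infty}\sup_b\frac2NI(x;G)\le\cC(\beta)+\log(2+2E)$.
\item[(ii)] If $\kappa>1$, there are $\epsilon>0$ and arbitrarily small $\sigma$ such that, for all large $N$, no such mask admits an $\epsilon$-recovery.
\end{enumerate}
\end{theorem}

\textbf{Remark\,1.} The load is the largest loss of information per unit of attenuation, over all ways of attenuating frequencies. Taking $\Theta=1$ shows that $\kappa$ is at least the dimension rate $\limsup j(\beta)/\log\beta$. It can be much larger. A Gaussian stream with spectral density $K$ has $j(\Theta)=\av{\ld(I+\Theta K)}$. Its dimension rate is the \textit{average} rank of $K(\theta)$, while $\kappa$ is the \textit{essential supremum} of the rank. Two independent rows confined to one narrow band thus have arbitrarily small dimension rate, but $\kappa=2$.

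\subsection{Analysis of Ghost Features for Random Masks}
We work with the smoothed stream $z=x+\sigma\zeta$, where $\zeta$ is independent white standard Gaussian noise, which we include in $g$. A decoder can turn $G$ into the waveform $G^z$ of $z$ by adding the response to $\sigma\zeta$.

For $o=\Theta^{1/2}z+h$, let $\cM(\Theta)$ be the spectral density of $\E[z|o]-z$. Let $j_z$ be the function $j$ for $z$, and define
\[
\cV(\Theta)=(\cM(\Theta)^{-1}-\Theta)^{-1},\qquad\psi(V,\Theta)=j_z(\Theta)-\av{\ld(I+V\Theta)}.
\]

\begin{lemma}[Denoising]\label{lem:den}
\begin{enumerate}
\item[(a)] $\sigma^2\preceq\cV(\Theta)\preceq I$. The map $\cV$ is decreasing, and it is $L^1$-continuous along bounded increasing sequences.
\item[(b)] There is a stationary function $r$ of $o$ such that $r-z$ is centered, has spectral density $\cV(\Theta)$, and is uncorrelated with $h$.
\item[(c)] If $\Theta\preceq\Gamma$, then $\psi(\cV(\Gamma),\Theta)\le\psi(\cV(\Gamma),\Gamma)$.
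\item[(d)] For scalar $1\le\Theta\le\beta$ and $0<c\le1$, $|j_z(c\Theta)-j(\Theta)|\le H\log(2/c)$.
\end{enumerate}
\end{lemma}

Let $A$ be the $N\times HN$ matrix of \eqref{eq:G} for the random mask with $B$ replaced by $B-q$, and put $Q=\beta A^\top A$. A \textit{profile} is a symbol with $\sigma^2\preceq V(s,\theta)\preceq I$. For a profile, choose $[V]$ with the same bounds and set
\[
P=[V]^{-1},\qquad\Sigma=(P+Q)^{-1},\qquad\Gamma_M=(\E\Sigma)^{-1}-P.
\]
Expectations in this display and the next lemma are over the mask.

\begin{lemma}[Sliding mask]\label{lem:mask}
The following hold with $c,C>0$ depending only on $H$ and $q$.
\begin{enumerate}
\item[(a)] $\Sigma-\E\Sigma$ is diffuse, $\Gamma_M$ has a symbol $\cG_LV$, and $M^{-1}\E\ld(I+[V]Q)$ has a limit $\Phi_L(V)$. Both $\cG_L$ and $\Phi_L$ are $L^2$-continuous and act on each frequency separately:
\[
(\cG_LV)(\cdot,\theta)=\cG_L(V(\cdot,\theta)),\qquad\Phi_L(V)=\av{\Phi_L(V(\cdot,\theta))}.
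\]
\item[(b)] $\cG_L$ is decreasing and $0\preceq\cG_LV\preceq\beta$. If $V\preceq v$ for a constant $v$, then $\cG_LV\succeq c\min(1,L-s)^2/v$.
\item[(c)] On $[0,L-\delta]$, we have $\cG_LV\succeq\cG_{L-\delta}V$ and $(\cG_LV)(\cdot+\delta)\preceq\cG_{L-\delta}(V(\cdot+\delta))$.
\item[(d)] Let $V'\preceq V$ be profiles with $\int_0^L\tr(V-V')\,ds\le H\delta$ for almost every $\theta$, and let $\Gamma=\cG_LV$. Then, uniformly in $V,V',L$ as $\delta\to0$ with $\beta$ fixed,
\[
\Phi_L(V)-\Phi_L(V')\le\int_0^L\av{\ld(I+V\Gamma)-\ld(I+V'\Gamma)}\,ds+o(\delta).
\]
\item[(e)] If $L\ge4$ and $V$ is nondecreasing in $s$, then
\[
\Phi_L(V)\ge\int_0^L\av{\log(\beta\tr V/H)}\,ds-C(L+\sqrt L\log\beta).
\]
\end{enumerate}
\end{lemma}

Start from $\Gamma=0$, and alternate the updates $V(s)=\cV(\Gamma(s))$ and $\Gamma=\cG_LV$. By the two lemmas, the iterates converge monotonically to a pair $(V_L,\Gamma_L)$ satisfying both equations.

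Call a decoder \textit{fast} if it uses $O(\log^2M)$ operations per sample. An operation is an arithmetic step, a Gaussian draw, or an evaluation of one of finitely many Lipschitz functions that do not depend on $M$. The implied constant may depend on all fixed parameters. Call $(h,g)$ \textit{locally standard} if, for each radius, the squared $W_2$ distance between its window around $k$ and a standard Gaussian vector tends to zero on average over $k\le N$.

\begin{lemma}[Decoding]\label{lem:dec}
For every $\epsilon>0$, a fast decoder computes $r$ and $o$ from $G^z$ such that, for masks in a set of probability $1-o(1)$,
\[
r=z+u+e,\qquad o=[\Gamma_L^{1/2}]z+h+e',\qquad\E|e|^2+\E|e'|^2\le\epsilon M.
\]
Here $u$ is centered, $\Cov(u)$ has symbol $V_L$, and $(h,g)$ is locally standard.
\end{lemma}

\begin{lemma}[Potential inequality]\label{lem:pot}
Let $L\ge4$ and $\Theta_s=H/\tr V_L(s,\cdot)$, so that $1\le\Theta_s\le\beta$. For all large integers $n$ and $\delta=L/n$,
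\[
\int_0^L\big\{j(\Theta_s)+\av{\log(\beta/\Theta_s)}\big\}ds\le\sum_{a=1}^n\int_0^\delta j_z(\Gamma_{a\delta}(s))\,ds+C(L+\sqrt L\log\beta),
\]
where $C$ depends only on $H$ and $q$.
\end{lemma}

The left side is at least $L\,\cC(\beta)$, and the sum on the right is information that the decoder extracts. This gives our main theorem.

\begin{theorem}\label{thm:random}
Fix a stream, and use the random mask with $N=\lfloor LM\rfloor$.
\begin{enumerate}
\item[(i)] There is $C=C(H,q)$ such that, for all $\beta\ge2$ and $L\ge4$, with probability tending to one as $M\to\infty$,
\[
\frac2NI(x;G)\ge\cC(\beta)-C-\frac{C\log\beta}{\sqrt L}.
\]
\item[(ii)] Let $\kappa<1$ and $\epsilon\in(0,1)$. There are $\sigma_0>0$ and $L_0$ such that, for each $\sigma\le\sigma_0$ and $L\ge L_0$, some fast decoder is an $\epsilon$-recovery with probability tending to one as $M\to\infty$.
\end{enumerate}
\end{theorem}

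\textbf{Remark\,2.} For $L\ge\max(4,\log^2\beta)$, parts (i) of the two theorems match up to a constant, which is \eqref{eq:main}. The mask does not depend on the stream; only the decoder does. Any fixed sparsity $q$ is allowed. A longer flow can be cut into bursts separated by pauses of $M$ samples, which costs at most a fraction $1/L$ of the throughput.

For a random cell $X\in\R^{H\times W}$, let $j_X(\gamma)=2I(X;\sqrt\gamma X+h)$. We say that $X$ has \textit{information dimension} $D$ if $j_X(\gamma)/\log\gamma\to D$.

\begin{corollary}[Independent cells]\label{cor:cells}
Let the stationary stream consist of i.i.d.\ cells of finite variance and information dimension $D$, separated by independent geometric gaps, with $\rho$ cells per column on average. Then $\kappa=\rho D$.

Suppose also that $X$ has a density of finite entropy on a $D$-dimensional affine space and that $\rho D>1$. Then any $N$ fixed linear measurements, even without noise, leave mean squared error at least $cN$ for large $N$, where $c>0$ depends only on the stream.
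\end{corollary}

\begin{corollary}[Classification]\label{cor:class}
Let $\kappa<1$, and let $\ell_k=\chi((x_{k+l})_l)$ be the output of any measurable classifier with finitely many labels. For each $\epsilon>0$, all small $\sigma$ and all large $L$, a fast decoder predicts $\ell_1,\dots,\ell_N$ from $G$ with at most $\epsilon N$ expected errors, for random masks in a set of probability $1-o(1)$ as $M\to\infty$.
\end{corollary}

\subsection{Discussion}
In the flow of Corollary \ref{cor:cells}, a cell needs only slightly more than $\max(D,W)$ samples, however long the mask is. The term $W$ appears because cells travel in single file. Reconstruction at this throughput costs $O(\log^2M)$ operations per sample, and learning the mask cannot move the threshold.

There are several limitations. We give no rate of convergence in $M$, and the decoder constants may be large. We do not treat shot noise, an unknown stream law, or the case $\kappa=1$. The constant in \eqref{eq:main} leaves room for learned masks at high noise. Finally, a particular label may remain predictable when $\kappa>1$.

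\section{Conclusion}
We determined the low-noise throughput limit of a sliding mask under Gaussian noise, for stationary factors of i.i.d.\ sequences with bounded spectrum. The limit is set by the spectral load, and a long random binary mask attains it in nearly linear time. A natural next problem is the corresponding limit for one prescribed label, where a learned mask may have a real advantage.

\appendix
\section{Proof of Lemma \ref{lem:den}}
Write $\mathsf h$ for differential entropy and $\bar{\mathsf h}$ for its rate. Jointly stationary sequences with finite rates satisfy
\begin{align}
\bar{\mathsf h}(Y,Y')=\bar{\mathsf h}(Y')+\lim_n\tfrac1n\mathsf h(Y_{1..n}\mid Y').\label{eq:chain}
\end{align}
The inequality $\ge$ holds because conditioning reduces entropy. For $\le$, cut $Y_{1..n}$ into blocks of fixed length and condition each on a finite neighborhood in $Y'$. Then enlarge the neighborhoods, and finally the blocks.

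An observation of precision $\Theta+\Delta$, with $\Delta\succeq0$, is equivalent to observations $o,o'$ of precisions $\Theta,\Delta$ with independent noises. By \eqref{eq:chain}, $j_z(\Theta+\Delta)-j_z(\Theta)=\lim\frac2nI(z;o'_{1..n}|o)$. Theorem \ref{thm:immse} places this between $\av{\tr\Delta\cM(\Theta+\Delta)}$ and $\av{\tr\Delta\cM(\Theta)}$. Subdividing the segment gives
\begin{align}
j_z(\Theta+\Delta)-j_z(\Theta)=\int_0^1\av{\tr\Delta\,\cM(\Theta+t\Delta)}\,dt.\label{eq:der}
\end{align}
The same argument applies to $x$.

(a) Correcting $\E[z|o]$ by a Wiener filter based on $o'$ shows $\cM(\Theta+\Delta)\preceq(\cM(\Theta)^{-1}+\Delta)^{-1}$. Hence $\cV$ is decreasing, and $\cV(\Theta)\preceq\cV(0)\preceq I$. Revealing $x$ shows $\cM(\Theta)\succeq(\beta+\Theta)^{-1}$, that is, $\cV\succeq\sigma^2$. If $\Theta_n\uparrow\Theta$, then $\cM(\Theta_n)\succeq\cM(\Theta)$ and the observations converge in $L^2$. Applying a nearly optimal Lipschitz finite-window estimator for $\Theta$ to these observations shows $\av{\tr\cM(\Theta_n)}\to\av{\tr\cM(\Theta)}$. This proves continuity.

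(b) Put $\hat z=\E[z|o]$ and $r=\cV(\cM^{-1}\hat z-\Theta^{1/2}o)$, with $\cV,\cM$ evaluated at $\Theta$ and acting as filters. Then $r-z=\cV(\cM^{-1}(\hat z-z)-\Theta^{1/2}h)$. The error $\hat z-z$ is orthogonal to $o$ and to $\hat z$, so its cross-spectrum with $h$ is $\cM\Theta^{1/2}$. Thus $r-z$ is uncorrelated with $h$ and has spectral density $\cV(\cM^{-1}-\Theta)\cV=\cV$.

(c) For $\Theta'\preceq\Gamma$, part (a) gives $\cM(\Theta')\succeq(\cV(\Gamma)^{-1}+\Theta')^{-1}$. The right side is the gradient of $\ld(I+\cV(\Gamma)\Theta')$. Now use \eqref{eq:der}.

(d) We have $j_z(c\Theta)=j(\Theta')+H\av{\log(1+c\sigma^2\Theta)}$, where $\Theta'=c\Theta/(1+c\sigma^2\Theta)\in[c\Theta/2,\Theta]$. An error spectrum is at most the inverse precision, so \eqref{eq:der} for $x$ gives $0\le j(\Theta)-j(\Theta')\le H\log(2/c)$.\qed

\section{Proof of Lemma \ref{lem:mask}}
Write $A=M^{-1/2}\sum_{i,m}\alpha_{im}S_{im}$, where $\alpha_{im}=(B(i,m)-q)/\sqrt{q(1-q)}$ and $\|S_{im}\|\le1$. Embed $A$ in a block circulant matrix of size $O(M)$. Hoeffding's inequality for its Fourier coefficients gives $\|A\|^2=O(\log M)$, with probability $1-o(1)$ and in every $L^p$.

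\paragraph{Polynomial approximation.}
Put $\tilde Q=[V]^{1/2}Q[V]^{1/2}$. The odd moments of $\alpha_{im}$ have a common sign, so mixed moments of even total degree are nonnegative. Expanding the power therefore gives
\begin{align}
\|\E\tilde Q^a\|\le\beta^a\,\E\Big(M^{-1/2}\sum_{i,m}\alpha_{im}\Big)^{2a}\le(C\beta)^aa!.\label{eq:mom}
\end{align}
Thus $\|\E e^{2c'\tilde Q}\|\le2$ for some $c'=c'(\beta,H,q)>0$. Let $F(u)$ be $1/(1+u)$ or $\log(1+u)$. By weighted approximation \cite{Lubinsky}, for each $\eta>0$ there is a polynomial $p$ with $|F(u)-p(u)|\le\eta e^{c'u}$ on $[0,\infty)$. Uniformly in $V,L,M$, it follows that
\begin{align}
\big\|\E\big(F(\tilde Q)-p(\tilde Q)\big)^2\big\|\le2\eta^2.\label{eq:poly}
\end{align}

\paragraph{Words.}
Consider $w=D_0QD_1\cdots QD_a$, where the $D_i$ are bounded and block diagonal with $H\times H$ blocks. An entry of the block $w_{kl}$ is $M^{-a}$ times a sum of products of $2a$ mask entries with bounded coefficients. The column indices obey
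\begin{align}
m_1-m_2+\dots+m_{2a-1}-m_{2a}=l-k.\label{eq:con}
\end{align}
A term has mean zero unless each index is repeated. There are $O(M^{a-1})$ terms with fewer than $a$ distinct indices. The same bound holds for pairings that join two indices of equal sign, because \eqref{eq:con} then removes a free index. The remaining pairings force $k=l$. Hence the off-diagonal blocks of $\E w$ are $O(1/M)$, and together they are negligible. If the $D_i$ come from step functions, the diagonal blocks are Riemann sums. So $\E w$ has a symbol that is independent of $\theta$ and multilinear in the step functions.

Two terms have zero covariance unless they share an index and all $4a$ indices are repeated. In a pairing with a shared index, that index occurs once in \eqref{eq:con}, which again removes a free index. Each entry of $w$ therefore has variance $O(1/M)$, uniformly in $L$ and the bounded $D_i$. By hypercontractivity for biased bits \cite{OD}, its centered fourth moment is $O(1/M^2)$.

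\paragraph{Part (a).}
First let $V=\sum_rV_r(s)e^{ir\theta}$ be simple. By \eqref{eq:poly}, $\Sigma$ is approximated in normalized Frobenius norm by linear combinations of the matrices $[V](Q[V])^a$. The shift commutes with $Q$ and with step diagonal matrices up to bounded rank. Up to a negligible error, then,
\[
[V](Q[V])^a=\sum_{r_0,\dots,r_a}[V_{r_0}]Q[V_{r_1}]\cdots Q[V_{r_a}]\,\tau^{r_0+\dots+r_a}.
\]
By multilinearity, the symbol of the mean at frequency $\theta$ is the symbol obtained from the $\theta$-independent profile $V(\cdot,\theta)$. The fourth moment bound shows that the centered matrix has $O(1)$ expected entries above any fixed level. Letting $\eta\to0$ proves the assertions for $\Sigma$, and the same argument with traces treats $\Phi_L$. Jensen's inequality gives $\E\Sigma\succeq1/(2\beta)$, so $\Gamma_M$ has a symbol too. Finally, $\Sigma$ is Lipschitz in $[V]$ for the Frobenius norm, and the log determinant is Lipschitz for the trace norm. This gives continuity and the extension to all profiles.

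By (a), it suffices to prove (b)--(e) for $\theta$-independent profiles. We take $[V]$ block diagonal.

\paragraph{Parts (b) and (c).}
For each deterministic vector $e$,
\begin{align}
e^*\Gamma_Me=\min_{\E y=0}\E\big[y^*Py+(e+y)^*Q(e+y)\big],\label{eq:var}
\end{align}
where $y$ may depend on the mask. Indeed, the minimizer satisfies $e+y=\Sigma(\E\Sigma)^{-1}e$. Monotonicity and $0\preceq\Gamma_M\preceq\E Q\preceq\beta$ follow.

For $e$ supported on $s\le L-\delta$, dropping the last $\delta M$ samples in \eqref{eq:var} gives the first inequality in (c). For $e$ supported on $s\ge\delta$, restricting $y$ to the same columns gives the second.

If $V\preceq v$, then $P\succeq1/v$ and $\beta\ge1/v$. By Cauchy--Schwarz and $\|\E(A^\top A)^2\|\le C$, which follows from \eqref{eq:mom},
\[
\E|Ae|^2=\E\big[(Ae)^*A(e+y)-(A^\top Ae)^*y\big]\le C|e|\big(\E|A(e+y)|^2+\E|y|^2\big)^{1/2}.
\]
The left side is at least $\min(1,L-s)|e|^2$, up to rounding, when $e$ is supported on $[0,s]$. With \eqref{eq:var}, this completes (b).

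\paragraph{Part (d).}
Put $\Delta=[V]-[V']$ and $X=I-\Delta^{1/2}(P-P\Sigma P)\Delta^{1/2}$. Since $\Delta\preceq(1-\sigma^2)[V]$, we have $\sigma^2\preceq X\preceq I$. Also,
\begin{align*}
\ld X&=\ld(I+[V']Q)-\ld(I+[V]Q),\\
\ld\E X&=\ld(I+[V']\Gamma_M)-\ld(I+[V]\Gamma_M).
\end{align*}
Taylor's formula gives $\E\ld X\ge\ld\E X-\beta^2\E\|X-\E X\|_\F^2$. In $P\Sigma P=P^{1/2}(I+\tilde Q)^{-1}P^{1/2}$, split the inverse into $p(\tilde Q)$ and a remainder. The variance bound for words and \eqref{eq:poly} yield
\[
\E\|X-\E X\|_\F^2\le C_{\beta,\eta}(\tr\Delta)^2/M+C_\beta\eta^2\tr\Delta.
\]
As $\tr\Delta\le H\delta M+o(M)$ and $\eta$ is arbitrary, (d) follows.

\paragraph{Part (e).}
Cut $[0,L]$ into intervals of length $R=\sqrt L$, discarding the remainder. Since $A$ is block lower triangular, the chain rule for Gaussian information bounds the log determinant below by the sum of those of its diagonal blocks.

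On one interval, let $f$ be $\tr V/H$ at the left endpoint. Then $V\succeq fee^*$ on the interval for some unit vector $e$. This leaves a scalar Toeplitz matrix with taps $M^{-1/2}\sum_i\alpha_{im}e_i$. It agrees with the corresponding circulant except in its first $M$ rows. By the Fischer and Hadamard inequalities, removing those rows from the circulant costs at most $M\log(C\beta)$.

Each eigenvalue $\lambda$ of the circulant has a real or imaginary part of variance at least $1/2$. The Berry--Esseen theorem gives $\E\log(1+\beta f|\lambda|^2)\ge\log(\beta f)-C$ for large $M$. The interval thus contributes at least $R\log(\beta f)-CR-\log(C\beta)$. The function $\log(\beta\tr V/H)$ is monotone with values in $[0,\log\beta]$, so its Riemann sum differs from its integral by at most $2R\log\beta$.\qed

\section{Proof of Lemma \ref{lem:dec}}
We first prove a state evolution result for deterministic matrices.

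\begin{lemma}\label{lem:se}
Let $\xi=(g,\omega)$ be standard Gaussian, and let $h^0$ consist of coordinates of $\omega$. For a fixed number of steps, put
\[
u^t_k=f_{t,k}(h^{t-1},g),\qquad h^t=\Psi_tu^t+\Omega_t\omega.
\]
Assume that $f_{t,k}$ reads a window of fixed radius around $k$, and belongs to a fixed finite set of smooth functions with bounded first and second derivatives. Assume that $\E f_{t,k}=0$ and $\E\nabla_hf_{t,k}=0$ for standard Gaussian input, and let $U_t$ be the covariance of $u^t$ for such input. Let $\Omega_t$ be bounded, and let $\Psi_t$ and $\Psi_tU_t\Psi_t^\top+\Omega_t\Omega_t^\top-I$ be diffuse. Then:
\begin{enumerate}
\item[(i)] $|\E u^t|^2=o(M)$, and $\Cov(u^t)-U_t$ is bounded and negligible. This does not involve $\Psi_t,\Omega_t$.
\item[(ii)] $(h^t,g)$ is locally standard.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the following by induction on $t$:
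\begin{align}
|\E h^t|^2=o(M),\qquad\Cov\big((h^t,g)\big)-I\text{ is diffuse},\qquad\sum_i\E\|\nabla^2h^t_i\|^2=o(M).\label{eq:ind}
\end{align}
All iterates are uniformly Lipschitz in $\xi$, and their coordinates have uniformly bounded Hessians. So their covariances are bounded, and \eqref{eq:ind} implies (ii) by Theorem \ref{thm:poincare}. The case $t=0$ is clear. Assume \eqref{eq:ind} at all steps before $t$.

Write $\nabla u^s=D_s\nabla h^{s-1}+C_s$, where $D_s$ and $C_s$ hold the partial derivatives in $h$ and $g$. These are bounded band matrices, and they are Lipschitz in $\xi$ for the Frobenius norm. By (ii), $\E D_s$ is negligible and $|\E u^s|^2=o(M)$ for $s\le t$.

\textit{Chains.} A chain is a product $T=K_0R_1K_1\cdots R_aK_a$. Here the $K_i$ are deterministic and bounded, and all but $K_a$ are diffuse. Each $R_i$ is one of $D_1,\dots,D_t$, except that $R_a$ may be one of the $C_s$. We claim that $\E[D_sT]$ is negligible, and that $T$ is diffuse if $a\ge1$ and all its random factors are $D$'s.

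Use induction on $a$; the case $a=0$ is clear. The prefixes $T_b=K_0R_1\cdots K_b$ with $b<a$ are diffuse. Hence $\mu_i=\sum_{b<a}\max_l(T_b)_{il}^2$ satisfies $\sum_i\E\mu_i=o(M)$. Write $T=T_bR_{b+1}T_b'$. Differentiating one band factor at a time gives, for a fixed unit vector $v$,
\[
|\nabla(Tv)_i|^2\le C\sum_{b<a}\ \sum_{(l,l')\text{ in the band}}(T_b)_{il}^2\,(T_b'v)_{l'}^2\le C\mu_i.
\]
Summing the middle expression over a basis gives $\sum_l|\nabla T_{il}|^2\le C$.

By the Poincar\'e inequality, the covariance of row $i$ of $T$ has norm at most $C\E\mu_i$. Since $D_s$ is bounded and banded, $\E[D_sT]-\E D_s\,\E T$ is negligible. This proves the first claim. The $L^4$ inequality gives $\sum_{i,l}\E(T_{il}-\E T_{il})^4\le C\sum_i\E\mu_i=o(M)$. Moreover, $\E T=K_0\E[R_1T_0']$ is negligible when $R_1$ is a $D$. This proves the second claim.

\textit{One more multiplication.} The matrix $\nabla h^{t-1}$ is a sum of chains. Gaussian integration by parts therefore shows that $\Cov(u^t,\xi)=\E\nabla u^t$ equals $\E C_t$ up to a negligible matrix. In particular, $\Cov(u^t,\omega)$ is negligible.

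Let $Z$ be deterministic and diffuse, and put $h'=Zu^t$. Then $\Cov(h',g)$ is diffuse. Let $T^{(s)}=ZD_t\Psi_{t-1}\cdots D_{s+1}\Psi_s$, with $T^{(t)}=Z$. By the chain rule, $\nabla^2h'_i$ is a sum over $s\le t$ of the band matrices $\sum_lT^{(s)}_{il}\nabla^2f_{s,l}$, conjugated by bounded Jacobians. Thus $\|\nabla^2h'_i\|\le C\sum_s\max_l|T^{(s)}_{il}|$. Each $T^{(s)}$ is diffuse, so
\begin{align}
\sum_i\E\|\nabla^2h'_i\|^2=o(M).\label{eq:hess}
\end{align}

\textit{The covariance.} We first show that $Z=\Cov(u^t)-U_t$ is diffuse. It is bounded, so each row and column has boundedly many entries above a given level. We may therefore discard the $o(M)$ indices whose windows contain a coordinate of $h^{t-1}$ with mean or expected Hessian norm not small. We also discard the $o(M)$ pairs whose two windows have joint covariance not close to the standard one. For all other pairs, Theorem \ref{thm:poincare} gives $Z_{il}=o(1)$.

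Now take $h'=Zu^t$ for this $Z$. Since $U_t$ is banded, $\tr ZU_t=o(M)$, and so
\[
\|Z\|_\F^2=\sum_i\Cov(h'_i,u^t_i)+o(M).
\]
By \eqref{eq:ind} and \eqref{eq:hess}, for all but $o(M)$ indices $i$, the variable $h'_i$ and the window read by $u^t_i$ are asymptotically jointly Gaussian. In this limit, integration by parts expresses $\Cov(h'_i,u^t_i)$ through the products $\Cov(h'_i,h^{t-1})\E\nabla_hf$ and $\Cov(h'_i,g)\E\nabla_gf$. The first is zero by assumption. The second vanishes on average because $\Cov(h',g)$ is diffuse. This proves (i).

Hence $\Cov(h^t)=\Psi_tU_t\Psi_t^\top+\Omega_t\Omega_t^\top$ up to a negligible matrix. Taking $Z=\Psi_t$ in the previous step completes \eqref{eq:ind}.
\end{proof}

We now construct the decoder. By Lemma \ref{lem:mask}(a) and Markov's inequality, we may restrict to masks of total probability $1-o(1)$ for which $\|A\|^2=O(\log M)$ and the finitely many matrices $\Sigma-\E\Sigma$ used below are diffuse. Here $\E\Sigma$ remains an average over masks; all other expectations are for a fixed mask.

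\paragraph{Centering the mask.}
We have $G^z=(A+A_0)z+\sigma\omega$, where $A_0$ has constant entries of order $M^{-1/2}$ on its band. Let $\Pi_0$ average over consecutive groups of $\lceil\sqrt M\rceil$ samples. Each column of $A_0$ has at most two jumps, so $\|(I-\Pi_0)A_0\|_\F^2=O(\sqrt M)$. Also $\E|\Pi_0(Az+\sigma\omega)|^2=O(\sqrt M\log M)$. Thus $y=(I-\Pi_0)G^z$ equals $Az+\sigma\omega$ up to mean square $o(M)$. Every step below is Lipschitz, so we ignore this difference.

\paragraph{Attainability.}
Call a profile $V$ \textit{attainable} if, for every $\epsilon>0$, some fast decoder outputs $z+Su^t$ up to mean square $\epsilon M$. Here $u^t$ comes from a system as in Lemma \ref{lem:se}, $S$ has a symbol, and $SU_tS^\top$ has symbol $V$. Call $\Gamma$ attainable if the same holds with output $[\Gamma^{1/2}]z+h^t$. Fresh noise drawn by the decoder is included in $\omega$. Clearly $\Gamma=0$ is attainable.

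Attainable profiles are closed under $L^1$ limits $V_n\to V$: replace $S$ by $[V^{1/2}V_n^{-1/2}]S$ and use Lemma \ref{lem:se}(i). It therefore suffices to prove the following two steps. They show that $V_L$ and $\Gamma_L$ are attainable, and Lemma \ref{lem:se} then gives Lemma \ref{lem:dec}.

\paragraph{From $V$ to $\Gamma=\cG_LV$.}
Given $r=z+u$ with $u=Su^t$, put $\bar\Sigma=\E\Sigma$ and $\Sigma^\circ=\Sigma-\bar\Sigma$. Compute
\begin{align}
\bar\Sigma^{-1}\Sigma(Pr+\beta A^\top y)-Pr=\Gamma_Mz+\bar\Sigma^{-1}\big(\Sigma^\circ Pu+\sqrt\beta\,\Sigma A^\top\omega\big).\label{eq:lin}
\end{align}
All coefficients are bounded, because $\Sigma Q\Sigma\preceq\Sigma\preceq I$. The coefficient of $u^t$ is diffuse. The matrix $SU_tS^\top-P^{-1}$ is negligible, and
\[
\Sigma^\circ P\Sigma^\circ+\Sigma Q\Sigma=\bar\Sigma\Gamma_M\bar\Sigma+\Sigma^\circ-\bar\Sigma P\Sigma^\circ-\Sigma^\circ P\bar\Sigma.
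\]
Hence the covariance expression of Lemma \ref{lem:se} for the noise in \eqref{eq:lin} is $\Gamma_M$ plus a diffuse matrix.

Multiply \eqref{eq:lin} by $[\Gamma^{-1/2}1_{s<L-\epsilon}]$, which is bounded by Lemma \ref{lem:mask}(b). Fill the last $\epsilon M$ columns with fresh standard noise. The result is $[\Gamma^{1/2}]z+h^t$ up to mean square $O(\epsilon M)$, with $h^t$ as in Lemma \ref{lem:se}. We choose the tolerance for $r$ after these matrices, so that its effect is also small.

For the cost, replace $P$, $\bar\Sigma^{-1}$ and the last multiplier by band approximations with the same bounds. This changes the coefficients of $z,u,\omega$ arbitrarily little in normalized Frobenius norm. These vectors have bounded covariance and means of squared norm $o(M)$, so the output changes arbitrarily little. The matrix $P+Q$ has condition number $O(\log M)$. Gradient descent therefore applies $\Sigma$ to any fixed relative accuracy in $O(\log M)$ iterations. Each costs $O(M\log M)$ by the fast Fourier transform.

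\paragraph{From $\Gamma$ to $V=\cV(\Gamma)$.}
Fix $s$, and take $r$ from Lemma \ref{lem:den}(b) for the precision $\Gamma(s)$. Approximate $r_0$ in $L^2$ by a Lipschitz finite-window function $\phi(o)$. Approximate $r_0-z_0$ by a smooth finite-window function $f(h,g)$ with bounded derivatives. Subtract from $f$ its projection on the affine functions of $h$, which is small by Lemma \ref{lem:den}(b). Then $\E f=0$ and $\E\nabla_hf=0$. Add a small multiple of new coordinates of $g$, so that the spectral density $U$ of the sequence generated by $f$ is bounded below.

With these choices, for standard Gaussian $(h,g)$, we can arrange
\[
\E\big|\phi(\Gamma(s')^{1/2}z+h)-z_0-f(h,g)\big|^2<\epsilon,\qquad\av{\tr|U-V(s')|}<\epsilon
\]
at $s'=s$. Both inequalities persist when $(\Gamma(s'),V(s'))$ is $L^2$-close to $(\Gamma(s),V(s))$. By separability, finitely many pairs $(\phi,f)$ serve all $s'$ outside a set of measure $\epsilon$. On that set, take $\phi=0$ and let $f$ be small independent noise. With this finite family fixed, approximate the sets on which each pair is used by unions of intervals.

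The decoder applies the functions $\phi$ to $o$, whose tolerance we now choose small compared with their Lipschitz constants. The functions $f$ define $u^{t+1}$. We use zero at the boundedly many incomplete windows. The pair $(h^t,g)$ is locally standard, and $z$ and $[\Gamma^{1/2}]z$ are approximated in mean square by Lipschitz finite-window functions of $g$. So the output is $z+u^{t+1}$ up to mean square $O(\epsilon M)$.

Finally, put $S=[V^{1/2}U^{-1/2}]$, where $U(s,\theta)$ is the symbol of $U_{t+1}$. Then $SU_{t+1}S^\top$ has symbol $V$. By Lemma \ref{lem:se}(i) and the Powers--St\o rmer inequality,
\[
\frac1M\E|(S-I)u^{t+1}|^2\to\int_0^L\av{\|V^{1/2}-U^{1/2}\|_\F^2}\,ds\le\int_0^L\av{\tr|V-U|}\,ds=O(\epsilon).
\]
Thus $V$ is attainable.\qed

\section{Proof of Lemma \ref{lem:pot}}
Define
\[
F_L=\Phi_L(V_L)+\int_0^L\psi(V_L(s),\Gamma_L(s))\,ds,\qquad F_0=0.
\]
Apply Lemma \ref{lem:mask}(c) at each step of the iteration. For almost every $s\le L-\delta$, this gives
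\begin{align}
\Gamma_L(s+\delta)\preceq\Gamma_{L-\delta}(s)\preceq\Gamma_L(s),\qquad V_L(s)\preceq V_{L-\delta}(s)\preceq V_L(s+\delta).\label{eq:sand}
\end{align}
This holds for every $\delta$, so we may take $V_L$ nondecreasing in $s$.

\paragraph{Upper bound.}
Let $V'(s)=\sigma^2$ for $s<\delta$, and $V'(s)=V_{L-\delta}(s-\delta)$ otherwise. By \eqref{eq:sand}, $V'\preceq V_L$, and at almost every frequency
\[
\int_0^L\tr(V_L-V')\,ds\le\int_0^L\tr V_L\,ds-\int_0^{L-\delta}\tr V_{L-\delta}\,ds\le H\delta.
\]
Lemma \ref{lem:mask}(d) gives $F_L\le\Phi_L(V')+\int_0^L\psi(V',\Gamma_L)\,ds+o(\delta)$.

Deleting the first $\delta M$ stream columns leaves the system of length $L-\delta$. It lowers the expected log determinant by at most $\beta\sigma^2H\delta M$. Hence $\Phi_L(V')\le\Phi_{L-\delta}(V_{L-\delta})+H\delta$. For $s\ge\delta$, Lemma \ref{lem:den}(c) and \eqref{eq:sand} give $\psi(V'(s),\Gamma_L(s))\le\psi(V'(s),\Gamma_{L-\delta}(s-\delta))$. For $s<\delta$, use $\psi\le j_z$. We obtain
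\[
F_L\le F_{L-\delta}+\int_0^\delta j_z(\Gamma_L(s))\,ds+H\delta+o(\delta).
\]
The error is uniform in $L$. Summing over the lengths $\delta,2\delta,\dots,L$ gives, for small $\delta$,
\[
F_L\le\sum_{a=1}^n\int_0^\delta j_z(\Gamma_{a\delta}(s))\,ds+(H+1)L.
\]

\paragraph{Lower bound.}
For $s\le L-2$, truncate the system at length $\lceil s\rceil+1$ by Lemma \ref{lem:mask}(c). On the truncated range, $V_L\preceq H/\Theta_{s+2}$. Lemma \ref{lem:mask}(b), at each frequency, gives $\Gamma_L(s)\succeq c\,\Theta_{s+2}$ with $c=c(H,q)\le1$. By Lemma \ref{lem:den}(c) and (d),
\[
\psi(V_L(s),\Gamma_L(s))\ge j_z(c\,\Theta_{s+2})-cH\ge j(\Theta_{s+2})-C.
\]
For the remaining $s$, Lemma \ref{lem:den}(c) with $\Theta=0$ gives $\psi\ge0$. Also $\int_0^2j(\Theta_s)\,ds\le C\log\beta$. Adding Lemma \ref{lem:mask}(e), we get
\[
F_L\ge\int_0^L\big\{j(\Theta_s)+\av{\log(\beta/\Theta_s)}\big\}ds-C(L+\sqrt L\log\beta).
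\]
The two bounds prove the lemma.\qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
(i) By Fej\'er approximation, it suffices to consider trigonometric polynomials $\Theta$ in the definition of $\cC$. Factor $\Theta=|p|^2$, where the real polynomial $p$ has no zero in the closed unit disk. Let $T$ be its $N\times N$ lower triangular Toeplitz matrix. Then $T^{-1}$ is the Toeplitz matrix of $1/p$. Put $o=Tx+h$, with $T$ acting on each row of the stream.

Let $A_b$ be the matrix of \eqref{eq:G}. Causal convolutions commute, so $G-A_bT^{-1}o=\sigma\omega-T^{-1}A_bh$. Therefore
\begin{align*}
2I(x;G)&\le2I(x;o)+\ld(I+\beta T^{-1}A_bA_b^\top T^{-\top})\\
&\le2I(x;o)+\ld(I+\beta T^{-\top}T^{-1})+\ld(I+A_bA_b^\top).
\end{align*}
The last step uses $\det(I+XY)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$, a consequence of Horn's product inequalities. The first two terms do not depend on the mask. Their sum is $N\{j(\Theta)+\av{\log(1+\beta/\Theta)}\}+o(N)$. The third is at most $N\log(1+E)$. Since $1+\beta/\Theta\le2\beta/\Theta$, (i) follows.

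(ii) If $\kappa>1$, there is $\eta>0$ such that $j(\beta)\ge\cC(\beta)+\eta\log\beta$ for arbitrarily large $\beta$. Let $K\preceq I$ be the error covariance of $\E[x|G]$. An $\epsilon$-recovery implies $\tr\Pi K\Pi\le\sigma^{2-\epsilon}N$. By Fischer's inequality and concavity,
\[
2I(x;\sqrt\beta x+h\mid G)\le\ld(I+\beta K)\le\epsilon N\log(1+\beta)+HN\log(1+\beta^{\epsilon/2}).
\]
If such recoveries exist for infinitely many $N$, part (i) gives $j(\beta)\le\cC(\beta)+(H+1)\epsilon\log\beta+C(H,E)$. This is a contradiction for $\epsilon<\eta/(H+1)$ and large $\beta$.\qed

\section{Proof of Theorem \ref{thm:random}}
(i) Cut $z_{1..N}$ into $n$ segments $Z_1,\dots,Z_n$ of about $\delta M$ columns, with $n$ and $\delta$ from Lemma \ref{lem:pot}. Because of the added noise, $\bar{\mathsf h}(z)$ is finite, and
\[
I(z;G^z)=N\bar{\mathsf h}(z)+o(N)-\sum_{a=1}^n\mathsf h(Z_a\mid G^z,Z_1,\dots,Z_{a-1}).
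\]
Subtracting the response to the earlier segments leaves a waveform of length $L'M$, where $L'=(n-a+1)\delta$, of a stream with the same law. Apply Lemma \ref{lem:dec} to it, with a tolerance that tends to zero slowly. The $a$-th conditional entropy is at most $\mathsf h(Z_a|o)$.

Cut $Z_a$ into blocks of fixed length, and condition each block only on a fixed neighborhood in $o$. At position $s$, the joint law of a block and its neighborhood converges, in measure in $s$, to that of the stationary observation of precision $\Gamma_{L'}(s)$. Mutual information is weakly lower semicontinuous. By Fatou's lemma, the stationary conditional entropies therefore give an asymptotic upper bound. Enlarge the neighborhoods, and then the blocks. By \eqref{eq:chain},
\[
\limsup_M\frac1M\mathsf h(Z_a|o)\le\int_0^\delta\big\{\bar{\mathsf h}(z)-\tfrac12j_z(\Gamma_{L'}(s))\big\}ds.
\]
Summing over $a$ and using Lemma \ref{lem:pot} gives
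\[
\frac2MI(z;G^z)\ge L\,\cC(\beta)-C(L+\sqrt L\log\beta)-o(1).
\]
Finally, $I(z;G^z)=I(x;G^z)+I(z;G^z|x)\le I(x;G)+CN$, since the mask has bounded energy.

(ii) Choose $k\in(\kappa,1)$. Since every $\Gamma_{a\delta}\preceq\beta$, the sum in Lemma \ref{lem:pot} is at most $L(j(\beta)+C)$. By the definition of $\kappa$, we have $j(\Theta_s)\ge j(\beta)-k\av{\log(\beta/\Theta_s)}-o(\log\beta)$, uniformly in $s$ and $L$. Hence
\[
\frac{1-k}L\int_0^L\av{\log(\beta/\Theta_s)}\,ds\le\Big(o(1)+\frac C{\sqrt L}\Big)\log\beta\qquad(\beta\to\infty).
\]
The logarithm is nonnegative, and it exceeds $\frac\epsilon4\log\beta$ wherever $\tr V_L>H\sigma^{2-\epsilon/2}$. For any $\eta>0$, this set of $(s,\theta)$ therefore has relative measure at most $\eta$, once $\sigma$ is small and $L$ is large.

Take $\hat x=r$ from Lemma \ref{lem:dec} with tolerance $\sigma^2$, so that $\hat x-x=u+e+\sigma\zeta$. Let $\Pi$ project on the eigenvectors of $\Cov(u)$ with eigenvalue at most $2H\sigma^{2-\epsilon/2}$. Its corank is at most $H\eta N+o(N)$, and
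\[
\E|\Pi(\hat x-x)|^2\le C\sigma^{2-\epsilon/2}N,\qquad\E|\hat x-x|^2\le C(\eta+\sigma^{2-\epsilon/2})N.
\]
For small $\eta$ and $\sigma$, this is an $\epsilon$-recovery.\qed

\section{Proof of Corollaries \ref{cor:cells} and \ref{cor:class}}
In the cell flow, the position within the current cell, with one extra state for a gap, is a finite irreducible aperiodic Markov chain. Coupling from the past represents it as a factor of an i.i.d.\ sequence. The covariances of the flow decay exponentially, so it is a stream.

The arrival times have bounded entropy per column, so $j(\beta)\le\rho j_X(\beta)+O(1)=(\rho D+o(1))\log\beta$. For a lower bound on $j(\Theta)$, factor $\Theta=|p|^2$ as in Appendix \ref{app:all}. Condition on the arrival times, which can only reduce the information. Apply the chain rule over the cells in order, keeping for each cell only the outputs of $Tx+h$ at its own $W$ columns. Since $T$ is causal,
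\[
j(\Theta)\ge\rho\,j_X(\|T_W^{-1}\|^{-2}),
\]
where $T_W$ is the leading $W\times W$ block of $T$.

Up to sign, $1/p(w)=\exp(-\frac12\av{\log\Theta}-\sum_{r\ge1}c_rw^r)$. The $c_r$ are Fourier coefficients of $\log\Theta$, so $|c_r|\le\log\beta$. The entries of $T_W^{-1}$ are the first $W$ Taylor coefficients of $1/p$. Thus
\[
\|T_W^{-1}\|^2\le C_W(\log\beta)^{2W}e^{-\av{\log\Theta}}.
\]
It follows that $j(\Theta)\ge\rho D\av{\log\Theta}-o(\log\beta)$ uniformly in $\Theta$, first for trigonometric polynomials and then by continuity. This gives $\kappa\le\rho D$ and $j(\beta)/\log\beta\to\rho D$. Remark\,1 gives $\kappa\ge\rho D$.

For the second assertion, condition on the arrival times and on the incomplete cells. With probability tending to one, there are $n=(\rho+o(1))N$ complete cells. Their orthonormal coordinates $w\in\R^{nD}$ have entropy at least $-CN$. The measurements reveal at most a projection of $w$ of rank $N$, whose entropy is at most $CN$. If $m$ is the minimum mean squared error, the Gaussian entropy bound for the remaining coordinates gives
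\[
-CN\le CN+\frac{nD-N}2\log\frac{2\pi e\,m}{nD-N}.
\]
Since $\rho D>1$, this implies $m\ge cN$, and Corollary \ref{cor:cells} follows.

For Corollary \ref{cor:class}, approximate the indicator vector of $\ell_0$ in $L^2$ by a Lipschitz function of finitely many columns. Apply this function to the output of Theorem \ref{thm:random}(ii), with a tolerance small compared with its Lipschitz constant, and report the largest coordinate. A wrong label forces squared error at least $1/2$ in the indicator vector. The expected fraction of errors can therefore be made smaller than $\epsilon$.\qed

\end{document}
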